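\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}[section]

\begin{document}

\title{Exact Identification of Finite Dimensional Linear Systems
Driven by Compound Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A linear system driven by the increments of a L\'evy process can be
identified from $N$ outputs by the empirical characteristic function (ECF)
method, with an error of order $N^{-1/2}$. We determine how far this can be
improved when the driving process is a centred compound Poisson process with
an unknown, non-atomic jump distribution. The system is a stable and inverse
stable ARMA system whose two polynomials are coprime and have the same known
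degree $n$. Its state is not observed, and its output is observed without
error. Let $q$ be the probability that a sampling interval contains no jump.
We prove that the minimax probability of failing to recover the system
\emph{exactly} is of order $Nq^N+N^{3n+1}(1-q)^N$. For $q<1/2$ it is
asymptotically equal to the probability that precisely $3n+1$ intervals
contain no jump. These bounds are attained by a method that uses no knowledge
of the noise and almost surely never returns a wrong system. For $q>1/2$ the
order stays the same if only a fixed, sufficiently small accuracy is required.

\section{Introduction}

Compound Poisson processes describe inputs that act at random instants and are
absent in between, such as insurance claims or reflections in seismic
exploration. They are the first example of a driving noise in the work of
Gerencs\'er and M\'anfay \cite{GM} on linear systems driven by L\'evy
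processes. That work combines the prediction error method with the ECF method.
It gives an estimator with an error of order $N^{-1/2}$ and an explicit
asymptotic covariance matrix. Under a uniqueness condition, the probability of
missing a given neighbourhood of the true parameter is $O(N^{-s})$ for every
$s$, see the proof of Theorem 7.1 there. Efficiency is measured against the
maximum likelihood bound, which presupposes a density. The increments of a
compound Poisson process have an atom, so for them the limits of accuracy and
reliability are left open.

The aim of the present paper is to find these limits. We consider stable and
inverse stable ARMA systems with coprime polynomials of known degree $n$,
exact observations of the output, and an unknown jump distribution without
atoms. Let $\lambda$ be the jump rate, let $h$ be the sampling interval, and
put
\[
q=e^{-\lambda h},\qquad p=1-q,\qquad D=3n+1 .
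\]
We show that the minimax probability $R_N$ of failing to find the system
exactly satisfies
\begin{equation}\label{eq:main}
R_N\asymp Nq^N+N^Dp^N,\qquad\text{and}\qquad
R_N\sim\binom ND q^Dp^{N-D}\quad\text{if } q<\tfrac12 .
\end{equation}
Thus the best error exponent per sample is
$\min\{\lambda h,-\log(1-e^{-\lambda h})\}$, with a transition at
$\lambda h=\log 2$. Below this value the obstacle is a record with a single
burst of jumps, whose shape can be confused with the numerator of the system.
Above it the obstacle is a shortage of intervals without jumps. The upper
bounds are uniform over the whole class. In particular they do not depend on
the stability margin or on the distance between poles and zeros.

It has long been known that an atom can make exact estimation possible. Gaver
and Lewis \cite{GL} observed this for the exponential autoregression of order
one. Kormylo and Mendel \cite{KM} developed likelihood methods for
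Bernoulli--Gaussian inputs. Gamboa and Gassiat \cite{GG} showed that blind
deconvolution can be faster than $N^{-1/2}$ when the input takes finitely many
values. Yalcin, Zhang, Lavaei and Arcak \cite{YZLA} recover a system exactly
under intermittent disturbances, when the full state is observed. Charusaie,
Rini and Amini \cite{CRA} study the compressibility of ARMA processes whose
input has an atom. To our knowledge the optimal probability of exact
identification from the output alone has not been determined before.

Our upper bound starts from a dimension count, an idea used by Kech and
Krahmer \cite{KK} for deconvolution with generic bases. Here the basis is
fixed, and all $2^N$ patterns of jumps have to be considered. Waiting for a
convenient local pattern, say an isolated jump, would not give the right
exponent. We show that only $O(N^D)$ patterns can be ambiguous, and we
describe them. One step uses common factors of polynomials in the manner of
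multichannel blind identification \cite{XLTK}.

\subsection{Discrete-time compound Poisson systems}

Let $z$ be the backward shift and fix $n\ge1$. We observe the stationary
process
\begin{equation}\label{eq:system}
y=\frac{B(z)}{A(z)}\,\Delta Z,\qquad \Delta Z_t=\beta+J_t,
\end{equation}
at the times $t\in T=\{0,\dots,N-1\}$. Here $J_t$ is the sum of the jumps in
the $t$-th sampling interval of a compound Poisson process with rate $\lambda$
and jump distribution $F$. The constant $\beta$ is due to the drift. The
system parameter $\theta=(A,B)\in\R^{2n}$ consists of the coefficients of
\[
A(z)=1+a_1z+\dots+a_nz^n,\qquad B(z)=1+b_1z+\dots+b_nz^n .
\]

\begin{cond}\label{cond:sys}
$A$ and $B$ are coprime, $a_nb_n\neq0$, and neither has a zero in $|z|\le1$.
\end{cond}

\begin{cond}\label{cond:noise}
$F$ has no atoms, all its moments are finite, and $\E[\Delta Z_t]=0$.
\end{cond}

Let $\Theta$ be the open set of parameters satisfying
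Condition~\ref{cond:sys}, and let $\theta^*$ be the true one. The last two
parts of Condition~\ref{cond:noise} are the noise assumptions of \cite{GM}. We
keep them so that the lower bounds apply within that setting. Since $F$ is
unknown, so is $\beta$. For fixed $n$ and $\lambda h$ define
\[
R_N=\inf_{\hat\theta_N}\ \sup_{\theta^*,F}\ \Prob(\hat\theta_N\neq\theta^*).
\]
The infimum is over all estimators based on $y_0,\dots,y_{N-1}$, and the
supremum is subject to the two conditions.

A time $t$ is \emph{quiet} if $J_t=0$, and \emph{active} otherwise. The times
are quiet independently, each with probability $q$. We write $S$ for the set
of quiet times in $T$. The letter $C$ denotes positive constants that do not
depend on $N$. Some elementary algebraic facts are collected in the Appendix.

\section{An ECF method that counts quiet times}\label{sec:method}

We identify a sequence on $T$ with a power series modulo $z^N$. Let $(\psi_k)$
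be the impulse response of $B/A$. For $s\ge1$ we have
$\sum_{t\ge0}\psi_{t+s}z^t=P_s/A$ with a polynomial $P_s$ of degree less than
$n$. Hence (\ref{eq:system}) reads
\begin{equation}\label{eq:rep}
y=\frac{BJ+P}{A}+\frac{\mu}{1-z},\qquad
P=\sum_{s\ge1}J_{-s}P_s,\qquad \mu=\beta\,\frac{B(1)}{A(1)} .
\end{equation}
The polynomial $P$ represents the initial state. It is independent of
$(J_t)_{t\in T}$.

An \emph{explanation} is any vector $\xi=(A,B,P,\mu)\in\R^D$ with
$(A,B)\in\Theta$ and $\deg P<n$. Its input and its quiet set are
\[
J(\xi,y)=\frac1B\Big(A\Big(y-\frac{\mu}{1-z}\Big)-P\Big),\qquad
S(\xi)=\{t\in T:\ J_t(\xi,y)=0\}.
\]
We shall maximize $|S(\xi)|$. This is an ECF criterion in which all
frequencies have equal weight, because
\[
\frac{|S(\xi)|}{N}=\lim_{R\to\infty}\frac1{2R}\int_{-R}^{R}
\frac1N\sum_{t\in T}e^{iuJ_t(\xi,y)}\,du .
\]

The next definition singles out the quiet sets that we will not trust. Put
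$L=(2D+1)(4n+1)$ and $M=2nL$. Let $K_0$ be the constant of
Lemma~\ref{lem:breaks} below, which depends only on $n$.

\begin{defn}\label{def:exc}
Let $Q\subset T$ and $1\le g\le 2n$. A \emph{class} is the intersection of $T$
with a residue class modulo $g$.
\begin{itemize}
\item A time $t\ge g$ is a \emph{break} if exactly one of $t$ and $t-g$ is in
$Q$. It is \emph{leading} if $t\ge M$ and there is no break in $[t-M,t)$.
\item A \emph{pause} is a maximal run of consecutive points of a class that
lie in $Q$, provided that it has at least $L$ points.
\item An element $t\in Q$ is \emph{fresh} if $t\ge M$ and $Q$ does not meet
$[t-M,t)$.
\end{itemize}
The set $Q$ is \emph{exceptional} if, for some $g$, all of the following hold.
\begin{itemize}
\item[(E1)] There are at most $K_0$ breaks, and at most $D$ of them are
leading.
\item[(E2)] No class has three pauses, and at most one class has two.
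\item[(E3)] Either $Q$ has fewer than $D$ fresh elements, or $|Q|=D$.
\end{itemize}
\end{defn}

Call an explanation \emph{dominant} if it has more quiet times than every
explanation with a different system. All dominant explanations share the same
system. The method has three steps.
\begin{enumerate}
\item Find the dominant explanations.
\item Discard those whose quiet set is exceptional.
\item If one remains, return its system. Otherwise return ``undecided''.
\end{enumerate}
Each $J_t(\xi,y)$ is a polynomial in $(\xi,y)$ and $\Theta$ is semialgebraic.
By the Tarski--Seidenberg theorem the output is a Borel function of $y$.

\begin{thm}\label{thm:upper}
Under Conditions~\ref{cond:sys} and \ref{cond:noise} the method almost surely
returns either $\theta^*$ or ``undecided''. The latter has probability at most
$\pi_N$, where $\pi_N$ depends only on $N,n,q$, and
\[
\pi_N\le C\big(Nq^N+N^Dp^N\big).
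\]
If $q<1/2$, then $\pi_N\le(1+O(N^{-1}))\binom ND q^Dp^{N-D}$.
\end{thm}

The proof is given in the next two sections.

\section{Two explanations of the same record}\label{sec:two}

In this section $\xi=(A,B,P,\mu)$ is the true explanation. Let
$\xi'=(A',B',P',\mu')$ be another one, with input $J'$ and quiet set $S'$. We
call $\xi'$ a \emph{rival} if $(A',B')\neq(A,B)$ and $|S'|\ge|S|$.

\begin{thm}\label{thm:rival}
Under Conditions~\ref{cond:sys} and \ref{cond:noise}, almost surely, for every
rival both $S$ and $S'$ are exceptional.
\end{thm}

Let $\F$ be the countable field generated by the coordinates of $\xi$.
Condition on $P$ and $S$ and apply Lemma~\ref{lem:indep}. Almost surely the
numbers $J_t$, $t\in T\setminus S$, are algebraically independent over $\F$.
We fix such a realization. The rest of the section is deterministic, so it
covers explanations that depend on the data.

Comparing the two forms of (\ref{eq:rep}) gives
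\begin{equation}\label{eq:two}
J'=cJ+w,\qquad c=\frac{A'B}{AB'},\qquad
w=\frac{A'P-AP'}{AB'}+\frac{(\mu-\mu')A'}{(1-z)B'} .
\end{equation}
Let $\kappa\le D$ be the transcendence degree of $\F(\xi')$ over $\F$. Taylor
coefficients with a negative index are taken to be zero.

\begin{lem}\label{lem:rank}
For any explanation $\xi'$ the matrix
$(c_{t-s})_{t\in S',\,s\in T\setminus S}$ has rank at most $\kappa$. If
$|S'|\ge|S|$, the same is true of
$((1/c)_{t-s})_{t\in S,\,s\in T\setminus S'}$.
\end{lem}

\begin{proof}
Denote the ranks by $r$ and $r'$. The equations $(cJ)_t=-w_t$, $t\in S'$,
express $r$ of the nonzero $J_s$ through the others, with coefficients in
$\F(\xi')$. So $\F(\xi',J)$ has transcendence degree at most
$\kappa+N-|S|-r$ over $\F$. This degree is at least $N-|S|$, whence
$r\le\kappa$.

The second claim is an instance of the nullity theorem \cite{FM}. The kernel
of the first matrix consists of the sequences $x$ that vanish on $S$ and for
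which $cx$ vanishes on $S'$. The map $x\mapsto cx$ takes it bijectively onto
the kernel of the second. Thus $N-|S|-r=N-|S'|-r'$, and $r'\le r$.
\end{proof}

From now on $\xi'$ is a rival. To treat both quiet sets together, let
$(Q,Q',d)$ stand for either $(S',S,c)$ or $(S,S',1/c)$, and put
\[
H=(d_{t-s})_{t\in Q,\ s\in T\setminus Q'} .
\]
A \emph{chain} of length $m$ is a sequence
$s_1\le t_1<s_2\le t_2<\dots<s_m\le t_m$ in $T$ with $t_i\in Q$,
$s_i\notin Q'$ and $d_{t_i-s_i}\ne0$. It selects a nonsingular triangular
submatrix of $H$. Hence \emph{every chain has length at most $\kappa$}.

Taking $s_i=t_i$ and using $d_0=1$, we get $|Q\setminus Q'|\le D$ for both
choices of $Q$. So $|S\triangle S'|\le2D$, and the choice of $L$ gives the
following property.
\begin{itemize}
\item[(P1)] Any $L$ consecutive points of $T$, or of a class, contain $4n+1$
consecutive ones outside $S\triangle S'$.
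\end{itemize}

Let $A_1,A_1'$ be what remains of $A,A'$ after their greatest common divisor
is removed. Define $B_1,B_1'$ likewise, and normalize all constant terms to
$1$. Then, in lowest terms,
\[
c=U/V,\qquad U=A_1'B_1,\qquad V=A_1B_1',\qquad 1\le\deg U=\deg V\le2n .
\]
Let $g$ be the largest integer for which $c$ is a function of $z^g$. By
uniqueness of the reduced fraction, $U$ and $V$ are polynomials in $z^g$. In
particular $g\le\deg V$. We verify (E1)--(E3) for this $g$.

The sequence $(d_{gk})_{k\ge1}$ is a nonzero recurrent sequence of order at
most $2n$, so it has no $2n$ consecutive zeros. Together with (P1) this gives:
\begin{itemize}
\item[(P2)] Suppose that $t\in Q$, $t\ge Lg$ and $t-g,\dots,t-Lg\notin Q$.
Then one of these $L$ points, $s$, satisfies $s\notin Q'$ and $d_{t-s}\neq0$.
\end{itemize}

\begin{lem}\label{lem:breaks}
The number of breaks of $Q$ is at most a constant $K_0$ depending only on $n$.
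\end{lem}

\begin{proof}
Let $\mathcal K=\{1\le k\le4n:\ d_k\ne0\}$, which is nonempty because
$d\neq1$. Fix $k\in\mathcal K$ and consider the times $t\in Q$ with
$t-k\in T\setminus Q'$. Those in one residue class modulo $k+1$ form a chain,
so there are at most $(k+1)D$ in all. Hence at most $(k+2)D$ times $t\in Q$
have $t-k\in T\setminus Q$. Along a residue class modulo $k$, entries into $Q$
and exits from $Q$ alternate. Therefore
\begin{equation}\label{eq:kbreaks}
\#\{k\le t<N:\ \mathbf 1_Q(t)\ne\mathbf 1_Q(t-k)\}\le2(k+2)D+k .
\end{equation}

Next, $\gcd\mathcal K=g$. Indeed, let $\zeta$ be a root of unity of order
$\gcd\mathcal K$. Then $d(\zeta z)-d(z)$ is $O(z^{4n+1})$ and has a numerator
of degree at most $4n$, so it is zero. By B\'ezout's identity $t-g$ can be
joined to $t$ by steps $\pm k$, $k\in\mathcal K$, whose number is bounded in
terms of $n$. Thus every break is within a bounded distance of an end of $T$
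or of a time counted in (\ref{eq:kbreaks}).
\end{proof}

\begin{lem}\label{lem:pauses}
If $Q$ has a pause, then $\mu'=\mu$. If some class has two pauses, then
$A'=A$. Moreover (E2) holds.
\end{lem}

\begin{proof}
By (\ref{eq:two}), $VJ'-UJ=Vw$. For $t\ge\deg V$ the coefficients $(Vw)_t$ of
the full power series form a recurrent sequence of order at most $2n+1$. By
stability it converges to $(\mu-\mu')V(1)A'(1)/B'(1)$.

Suppose that the class $\Gamma$ has a pause. By (P1) the pause contains a run
of $4n+1$ consecutive points of $\Gamma$ at which both $J$ and $J'$ vanish. We
fix one such run in each pause. As $U$ and $V$ are polynomials in $z^g$, we
have $(Vw)_t=0$ at the last $2n+1$ points of the run. Hence $(Vw)_t=0$ on the
whole residue class, for $t\ge\deg V$. This gives $\mu'=\mu$ and
\begin{equation}\label{eq:class}
(VJ')_t=(UJ)_t\qquad(t\in\Gamma,\ t\ge\deg V).
\end{equation}

Suppose that $\Gamma$ has two successive pauses, and let $t_1<t_2$ be the last
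points of their runs. Define the polynomials
\[
W=\sum_{t\in\Gamma,\ t_1<t\le t_2}J_tz^t,\qquad
W'=\sum_{t\in\Gamma,\ t_1<t\le t_2}J'_tz^t .
\]
Since both inputs vanish on both runs, (\ref{eq:class}) gives the polynomial
identity $VW'=UW$. Some point of $\Gamma$ between the pauses is outside $Q$.
So one of $W,W'$ is nonzero, and then both are. As $U$ and $V$ are coprime,
$V$ divides $W$. The nonzero coefficients of $W$ are algebraically independent
over $\F$, so no nonzero root of $W$ is algebraic over $\F$. Since $A_1$
divides $V$, we get $A_1=1$, that is, $A'=A$.

If (E2) failed, we would obtain two such polynomials $W_1,W_2$, built from
disjoint sets of true inputs. A root of $V$ would be a nonzero root of both.
As a root of $W_1$ it is algebraic over the field generated by $\F$ and the
coefficients of $W_1$. The nonzero coefficients of $W_2$ are algebraically
independent over that field, so it cannot be a root of $W_2$.
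\end{proof}

\begin{lem}\label{lem:leading}
$Q$ has at most $D$ leading breaks.
\end{lem}

\begin{proof}
If $t$ is a leading break, then $\mathbf 1_Q$ is constant on
$t-g,\dots,t-Lg$ and takes the other value at $t$. Leading breaks are more
than $M\ge Lg$ apart. By (P2), those in $Q$ form a chain, so there are at most
$\kappa$ of them. Each leading break outside $Q$ ends a pause. It is therefore
enough to prove that $\kappa+\nu\le D$, where $\nu$ is the number of pauses.
This is clear if $\nu=0$.

Let $\alpha$ be a root of $A'$ that is transcendental over $\F$. It is a root
of $U$, and so is $\zeta\alpha$ whenever $\zeta^g=1$. These $g$ numbers are
transcendental, so they are all roots of $A_1'$. Hence the coefficients of
$A'$ contribute at most $n/g$ to $\kappa$. The same argument with $V$ applies
to $B'$. The coefficients of $P'$ contribute at most $n$. If $\nu\ge1$, then
$\mu'=\mu$ contributes nothing.

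If $\nu\ge1$ and no class has two pauses, then, as $1\le g\le2n$,
\[
\kappa+\nu\le 2n/g+n+g\le3n+1 .
\]
If some class has two pauses, then Lemma~\ref{lem:pauses} gives $A'=A$ and
$\nu\le g+1$. In this case $g\le\deg V\le n$, and
\[
\kappa+\nu\le n/g+n+g+1\le2n+2\le3n+1 . \qedhere
\]
\end{proof}

\begin{lem}\label{lem:fresh}
$Q$ satisfies (E3).
\end{lem}

\begin{proof}
By (P2) the fresh elements form a chain. Suppose that there are at least $D$
of them. Then there are exactly $D$, say $t_1<\dots<t_D$, with columns
$s_i\in[t_i-M,t_i)$, and $\kappa=D$. So the coordinates of $\xi'$ are
algebraically independent over $\F$. In particular $U=A'B$ and $V=AB'$. Thus
$d$ has both a pole that is algebraic over $\F$ and a pole that is not.

Suppose that $Q$ has a further element $t$. The rows $t_1,\dots,t_D$ of $H$
are independent and $H$ has rank at most $D$. So row $t$ is a linear
combination of them, with coefficients $x_1,\dots,x_D$. If $t_i>t$, then
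$s_i>t$, because $t_i$ is fresh. Inspecting the columns $s_D,s_{D-1},\dots$ in
turn shows that $x_i=0$ whenever $t_i>t$.

If $t<t_1$, then row $t$ is zero. By (\ref{eq:two}) this gives $w_t=0$ when
$Q=S'$, and $(w/c)_t=0$ when $Q=S$. Either equation is a polynomial relation
over $\F$ between the coordinates of $\xi'$. It is nontrivial, since the
coefficient of $P'(0)$ is $-(1/B')_t$ or $-(A/(A'B))_t$. These contain the
monomials $(b_1')^t$ and $(a_1')^t$, respectively. This contradicts
$\kappa=D$.

Otherwise let $t_i$ be the last fresh element before $t$. The rows
$t_1,\dots,t_{i-1}$ vanish in the columns $s\in[t_i-M,t_i)$. By (P1),
$d_{t-s}=x_id_{t_i-s}$ for $2n$ consecutive values of $s<t_i$. It follows that
$d_{k+t-t_i}=x_id_k$ for all $k\ge1$. So every mode $\rho$ of $(d_k)$
satisfies $\rho^{\,t-t_i}=x_i$. This is impossible, since one mode is
algebraic over $\F$ and another is not.
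\end{proof}

Lemmas~\ref{lem:breaks}--\ref{lem:fresh} prove Theorem~\ref{thm:rival}.

\section{The probability of an exceptional quiet set}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A dominant explanation with a wrong system is a rival. By
Theorem~\ref{thm:rival} it is discarded, so the method does not return a wrong
system. If $S$ is not exceptional, there is no rival. The true explanation is
then dominant and is kept. Hence we may take
\[
\pi_N=\sum_{Q\ \mathrm{exceptional}}q^{|Q|}p^{N-|Q|}.
\]
To estimate this sum, note that $Q$ is determined by $g$, by $Q\cap[0,g)$ and
by its breaks.

\emph{The case $q\le1/2$.} A break that is not leading lies within distance
$M$ of $0$ or of the preceding break. By (E1) there are at most $CN^D$
exceptional sets. Each has probability at most $p^N$, so $\pi_N\le CN^Dp^N$.

\emph{The case $q>1/2$.} Let $Q$ be exceptional, with $j$ active times. In a
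class, quiet runs that are not pauses have fewer than $L$ points. So the
active times before the first pause, or in a class without pauses, lie within
$C(j+1)$ of $0$. Those after the last pause lie within $C(j+1)$ of $N$. By
(E2) all remaining active times lie in a single interval of length $C(j+1)$.
Every break is within distance $g$ of an active time. The breaks are thus
confined to three intervals of length $C(j+1)$, of which only one has a free
position. By (E1),
\[
\pi_N\le CNq^N\sum_{j\ge0}(j+1)^{K_0}(p/q)^j\le CNq^N .
\]

\emph{The constant for $q<1/2$.} Let $Q$ be exceptional, with $k$ elements of
which at most $D-1$ are fresh. An element that is not fresh lies within
distance $M$ of $0$ or of the preceding element. The breaks are therefore
confined to $D$ intervals of length $C(k+1)$, one of which starts at $0$. The
total probability of such sets is at most
\[
CN^{D-1}p^N\sum_{k\ge0}(k+1)^{K_0}(q/p)^k\le CN^{D-1}p^N .
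\]
By (E3) all other exceptional sets have exactly $D$ elements. Their total
probability is at most $\binom NDq^Dp^{N-D}$.
\end{proof}

\section{Efficiency of the method}\label{sec:eff}

We now show that no estimator does better, even if it is allowed to return a
wrong system.

\begin{thm}\label{thm:minimax}
For every $n\ge1$ and $\lambda h>0$, the minimax probability $R_N$ under
Conditions~\ref{cond:sys} and \ref{cond:noise} satisfies (\ref{eq:main}) as
$N\to\infty$.
\end{thm}

The upper bounds are given by Theorem~\ref{thm:upper}. The lower bounds are
Theorems~\ref{thm:local}(a) and \ref{thm:binom} below.

\subsection{Lower bounds for a fixed accuracy}

The bounds of this subsection hold near every system, and with known noise.
Let $\Theta_0\subset\Theta$ be a closed ball with centre $(A,B^0)$ and radius
$r>0$. For a fixed $F$ put
\[
R_N(\delta)=\inf_{\hat\theta_N}\ \sup_{\theta^*\in\Theta_0}
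\Prob(|\hat\theta_N-\theta^*|>\delta).
\]

\begin{thm}\label{thm:local}
Let $F$ satisfy Condition~\ref{cond:noise} with $\beta=0$, and let it have a
bounded, continuous, positive density.
\begin{itemize}
\item[(a)] If $0\le\delta<r$, then $R_N(\delta)\ge C^{-1}Nq^N$ for $N>n$.
\item[(b)] For every $\varepsilon>0$ there is a $\delta>0$ such that
$R_N(\delta)\ge C^{-1}e^{-\varepsilon N}p^N$.
\end{itemize}
\end{thm}

\begin{proof}
We keep $A$ fixed and let $B$ vary in the ball $\mathcal U$ of radius $r$
about $B^0$. Here $\mu=0$. The continuous part of the law of $J_t$ has a
continuous, positive density $f$ of total mass $p$. By Lemma~\ref{lem:syl},
$P_1,\dots,P_n$ form a basis. The sum $\sum_{s>n}J_{-s}P_s$ is independent of
$J_{-1},\dots,J_{-n}$ and is bounded in $L^1$, uniformly in $B\in\mathcal U$.
So the law of $P$ dominates a fixed positive multiple of Lebesgue measure on
$\{|P|\le1\}$.

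(a) Give $B$ the uniform distribution on $\mathcal U$. For $0\le t<N-n$
consider the event
\[
|P|\le1,\qquad J=x\,z^t\tilde B(z)\quad\text{for some } x\in[1,2],\
\tilde B\in\mathcal U .
\]
These $N-n$ events are disjoint. On each of them $(B,\tilde B,x,P)$ has a
density of at least $C^{-1}q^N$. The record is
\[
y=\frac{x\,z^tB\tilde B+P}{A},
\]
and it does not change when $B$ and $\tilde B$ are exchanged. If
$|B-\tilde B|>2\delta$, the estimator errs by more than $\delta$ in at least
one of the two configurations. Such pairs have positive measure, since
$\delta<r$. Summing over $t$ proves (a).

(b) Choose $K$ with $\int_{-K}^Kf\ge pe^{-\varepsilon/2}$. Put $J^0=Ay/B^0$,
and let $\mathcal Y$ be the set of records with $\|J^0\|_\infty\le K$. For
$y\in\mathcal Y$ and $\xi=(A,B,P,0)$,
\[
\|J(\xi,y)-J^0\|_\infty\le K\,\|B^0/B-1\|_{1}+C|P| ,
\]
where the norms are those of the coefficient sequences. Take $B^1\ne B^0$
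close to $B^0$ and take $\eta>0$ small, both independently of $N$. By uniform
continuity of $\log f$ on bounded sets,
\[
f(J_t(\xi,y))\ge e^{-\varepsilon/2}f(J^0_t)\qquad
(B\in\{B^0,B^1\},\ |P|\le\eta,\ t\in T).
\]
The map $y\mapsto J(\xi,y)$ has Jacobian $1$. So under both systems the law of
$y$ dominates the measure with density
$C^{-1}e^{-\varepsilon N/2}\prod_tf(J^0_t)$ on $\mathcal Y$. Its mass is at
least $C^{-1}e^{-\varepsilon N}p^N$. If $2\delta<|B^1-B^0|$, the sum of the
two error probabilities is at least this mass.
\end{proof}

Together with Theorem~\ref{thm:upper}, part (a) gives
$R_N(\delta)\asymp Nq^N$ for $q>1/2$ and $0\le\delta<r$. This is the exact
order to which the probability $O(N^{-s})$ of \cite{GM} can be reduced. For
every $q$, the best exponent for the accuracy $\delta$ tends to
$-\log\max(p,q)$ as $\delta\to0$.

\subsection{A lower bound for exact identification}

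With $D$ quiet times there are as many equations as unknowns. We show that, in
the worst case, the record does not reveal which times these are. The systems
we use have zeros close to the unit circle, so that the initial state
influences the whole reconstructed input.

\begin{thm}\label{thm:binom}
For every $q\in(0,1)$ we have $R_N\ge(1-o(1))\binom NDq^Dp^{N-D}$.
\end{thm}

\begin{proof}
\emph{Step 1: the prior.} In this proof $|\cdot|$ is the maximum norm of the
coefficients. Put
\[
\bar A=(1-z/2)^n,\qquad
\bar B=\prod_{\zeta^n=-1}\big(1-\zeta e^{-(2+\zeta)/N}z\big).
\]
The polynomial $\bar B$ is real and tends to $1+z^n$. Let $(A,B,\mu)$ be
uniform on the box
\[
\mathcal C:\qquad |A-\bar A|\le N^{-1/2},\quad |B-\bar B|\le N^{-3/2},\quad
|\mu|\le N^{-1/2},
\]
whose volume is of order $N^{-2n-1/2}$. Let $\mathcal C_2$ be the concentric
box of twice the size. On $\mathcal C_2$ the zeros of $B$ are simple and lie
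within $O(N^{-3/2})$ of those of $\bar B$. So Condition~\ref{cond:sys} holds
for large $N$. By partial fractions, $1/B$ and $1/((1-z)B)$ have uniformly
bounded coefficients.

Let $F$ be the standard logistic distribution shifted by
$\gamma(\xi)=-\mu A(1)/(\lambda hB(1))$, and let $\beta=-\lambda h\gamma(\xi)$.
Then Condition~\ref{cond:noise} and (\ref{eq:rep}) hold. The standard logistic
density $\phi$ satisfies $|\phi'|\le\phi$ and $|\phi''|\le\phi$. Its
convolution powers $\phi_k$ inherit these inequalities. Hence the first two
derivatives of $\log\phi_k$ are bounded uniformly in $k$.

We generate the input as follows. Draw $S$. Independently, draw
$k=(k_t)_{t\in T}$ with i.i.d.\ Poisson$(\lambda h)$ entries conditioned to be
positive. For $t\notin S$ draw $J_t$ from
$\phi_{k_t}(\cdot-k_t\gamma(\xi))$. From now on we condition on $|S|=D$, an
event of probability $\binom NDq^Dp^{N-D}$. Then $S=\{t_1<\dots<t_D\}$ is a
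uniform subset of $T$. It suffices to prove that the conditional probability
of success tends to zero, uniformly over all estimators.

\emph{Step 2: a Jacobian.} Let $G$ be the $D\times D$ matrix with rows
$\partial J_{t_i}(\xi,y)/\partial\xi$ at the true $\xi$. We claim that
$|\det G|$ is bounded away from zero in probability. Order the columns so that
$\mu$ and $P$ come first. The derivatives of $J$ with respect to $\mu$, $P$,
$A$ and $B$ are, respectively,
\[
-\frac{A}{(1-z)B},\qquad -\frac{z^{j-1}}{B},\qquad
\frac{z^j}{A}\Big(J+\frac PB\Big),\qquad -\frac{z^jJ}{B}
\qquad(1\le j\le n).
\]
Let $m_i$ be the $i$-th leading principal minor of $G$.

The first $n+1$ of these sequences are combinations of the constant sequence
and the $n$ geometric sequences given by the modes of $1/B$. The matrix of
coefficients converges to an invertible matrix, because $\bar A(1)\ne0$. Up to
a factor with a nonzero limit, $m_{n+1}$ therefore equals
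\[
\det\big(\zeta^{t_i}e^{-u_\zeta t_i/N}\big)_{i\le n+1,\ \zeta}+o(1).
\]
Here $\zeta$ runs through $1$ and the roots of $\zeta^n=-1$, with $u_1=0$ and
$u_\zeta=2+\zeta$ otherwise. Fix the residues of the $t_i$ modulo $2n$. The
determinant is then an analytic function of $(t_i/N)$. It is not identically
zero, since the $u_\zeta$ are distinct and its expansion consists of distinct
exponentials. The vector $(t_i/N)$ converges in law to a vector with a
density. So $|m_{n+1}|$ is bounded away from zero in probability.

With probability tending to one, the $t_i$ are more than $2n$ apart. Let
$i>n+1$, and condition on $S$, $k$, $\xi$ and all $J_s$ with $s<t_i-2n$. This
fixes the first $i-1$ rows of $G$ and the first $n+1$ entries of row $i$. The
last $2n$ entries of that row are an affine function of
$J_{t_i-1},\dots,J_{t_i-2n}$. Its linear part converges to an invertible
matrix, by Lemma~\ref{lem:syl} applied to $\bar A$ and $1+z^n$. The
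coefficient of $G_{ii}$ in $m_i$ is $m_{i-1}$. Hence $m_i$ is an affine
function of $2n$ independent variables with bounded densities, and its
gradient has norm at least $C^{-1}|m_{i-1}|$. The conditional probability of
$|m_i|<\eta|m_{i-1}|$ is thus at most $C\eta$. The claim follows by induction
on $i$.

\emph{Step 3: a bound on the density.} Fix $\varepsilon>0$. Let $E$ be the
event that
\begin{equation}\label{eq:good}
|P|\le K,\quad \|J\|_2+\|k\|_2\le K\sqrt N,\quad \max_{t\in S}k_t\le K,\quad
|\det G|\ge1/K,
\end{equation}
and that there are $n$ consecutive active times in $[-K,-1]$. We can choose
$K$ so that $\Prob(E)\ge1-\varepsilon$ for large $N$. From here on $C$ may
depend on $K$. For fixed $k$ define
\[
\ell(\xi,y)=\prod_{t\in T}\phi_{k_t}\big(J_t(\xi,y)-k_t\gamma(\xi)\big).
\]
This is a probability density in $y$. So is its average $\bar\ell(y)$ over
$(A,B,\mu)\in\mathcal C_2$ and $|P|\le K+1$. We compare $\ell$ with this
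mixture, a device familiar from universal coding \cite{CB}.

Let $\Delta$ range over the symmetric box $\mathcal D$ given by
$|\Delta A|,|\Delta P|,|\Delta\mu|\le N^{-1/2}$ and $|\Delta B|\le N^{-3/2}$.
We have
\[
J(\xi+\Delta,y)=\Big(1+\frac{\Delta B}{B}\Big)^{-1}
\Big[J+\frac{\Delta A}{A}\Big(J+\frac PB\Big)-\frac{\Delta P}{B}
-\frac{\Delta\mu\,(A+\Delta A)}{(1-z)B}\Big].
\]
On $\ell^2(T)$, multiplication by $\Delta A/A$ and by $\Delta B/B$ has norm
$O(N^{-1/2})$. Under (\ref{eq:good}), the increment of the vector
$J(\cdot,y)-k\gamma(\cdot)$ is therefore the sum of two terms. The first is
linear in $\Delta$ and has $\ell^2$-norm $O(1)$. The second has $\ell^2$-norm
$O(N^{-1/2})$, and hence $\ell^1$-norm $O(1)$. By Taylor's formula,
\[
\log\ell(\xi+\Delta,y)\ge\log\ell(\xi,y)+\Lambda(\Delta)-C
\]
with a linear form $\Lambda$. The average of $\Lambda$ over $\mathcal D$ is
zero, so Jensen's inequality gives
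\[
\ell(\xi,y)\le\frac{C}{\operatorname{vol}\mathcal D}
\int_{\mathcal D}\ell(\xi+\Delta,y)\,d\Delta\le CN^{n/2}\,\bar\ell(y).
\]

Given $(A,B,\mu)$, the law of $P$ restricted to the last requirement in $E$
has a density at most $C$, by Lemma~\ref{lem:syl}. Under (\ref{eq:good}) the
$D$ factors of $\ell$ with $t\in S$ are bounded below. Given $S$ and $k$, the
law of $(\xi,(J_t)_{t\notin S})$ restricted to $E$ thus has a density at most
\begin{equation}\label{eq:dens}
\frac{C\,\ell(\xi,y)}{\operatorname{vol}\mathcal C}
\le CN^{(5n+1)/2}\,\bar\ell(y).
\end{equation}

\emph{Step 4: counting the successes.} Almost surely, $\xi$ is the only
explanation with the true system and at least $D$ quiet times. To see this,
let $\xi'\neq\xi$ have the same system. Then $c=1$ in (\ref{eq:two}), and $w$
is a nonzero combination of the sequences $1,\rho_1^t,\dots,\rho_n^t$, where
the $\rho_j$ are the modes of $1/B$. The squared determinant of these
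sequences at $n+1$ given times is a nonzero symmetric polynomial in the
$\rho_j$, hence a nonzero polynomial in $B$. So for almost every $B$ any such
$w$ has at most $n$ zeros in $T$, and $|S'\cap S|\le n$. Also
$|S'\setminus S|\le\kappa\le n+1$ by Lemma~\ref{lem:rank}. Thus
$|S'|\le2n+1<D$.

Consequently, after a null set is removed, the map
$(S,\xi,(J_t)_{t\notin S})\mapsto y$ is injective on the set where
$\hat\theta_N(y)=(A,B)$. For fixed $S$ it is a smooth map between open subsets
of $\R^N$. Its Jacobian is $\pm\det G$, since $\partial J/\partial y$ is
triangular with unit diagonal. Change variables and use (\ref{eq:good}) and
(\ref{eq:dens}). The images for different $S$ are disjoint, so
\[
\Prob\big(E,\ \hat\theta_N=(A,B)\ \big|\ k\big)
\le\binom ND^{-1}CN^{(5n+1)/2}\int\bar\ell(y)\,dy\le CN^{-(n+1)/2}.
\]
The probability of success is at most $\varepsilon+o(1)$, and $\varepsilon$
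was arbitrary.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:upper} uses only the representation
(\ref{eq:rep}), the independence of $P$ from the later input, and the absence
of atoms in $F$. It therefore also applies without moment or centring
assumptions, to a system started from an arbitrary fixed state.

The assumption of exact observations can be relaxed in a limiting sense.
Suppose that each output is known up to an error $\tau$, and that a compact
set of explanations containing the true one is given. Maximize the number of
quiet times over this set and over all records compatible with the data. As
$\tau\to0$, every limit point of the maximizers is an explanation of the true
record with at least $|S|$ quiet times. By Theorem~\ref{thm:rival}, if $S$ is
not exceptional, the estimate tends to $\theta^*$ with $N$ fixed. We do not
claim a rate in $\tau$.

Two questions remain. The proof of Theorem~\ref{thm:binom} needs zeros that
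approach the unit circle. For a fixed ball of systems and $q\le1/2$ we have
determined the exponent, but not the power of $N$. Secondly, jump
distributions with atoms, such as integer batch sizes, are not covered. For
them the inputs satisfy arithmetic relations, and the argument of
Section~\ref{sec:two} does not apply.

\appendix

\section{Recurrent sequences and algebraic independence}

\begin{defn}
A \emph{recurrent sequence of order at most $m$} is a sequence
$x_t=\sum_jr_j(t)\rho_j^t$, where the \emph{modes} $\rho_j$ are distinct
nonzero complex numbers and the $r_j$ are nonzero polynomials with
$\sum_j(1+\deg r_j)\le m$. The empty sum is allowed.
\end{defn}

We use the following standard facts. Such a sequence is identically zero if it
vanishes at $m$ consecutive points. Its restriction to a residue class, and
any linear combination of its shifts, again has order at most $m$. If $U/V$ is
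in lowest terms, $V(0)\ne0$ and $\deg U\le\deg V=m$, then its Taylor
coefficients for $t\ge1$ form a recurrent sequence of order exactly $m$. The
modes are the reciprocals of the zeros of $V$. If $\deg U<\deg V$, the index
$t=0$ may be included.

\begin{lem}\label{lem:syl}
Let $A,B$ be coprime polynomials of degree $n$ with $A(0)=B(0)=1$. For each
$s\ge1$ the polynomials $P_s,\dots,P_{s+n-1}$ are linearly independent.
Moreover, the coefficients of $z,\dots,z^{2n}$ in the series $z^j/A$ and
$z^j/B$, $1\le j\le n$, form a nonsingular matrix.
\end{lem}

\begin{proof}
A linear relation between $P_s,\dots,P_{s+n-1}$ would give a recursion of
order less than $n$ for $(\psi_k)_{k\ge s}$, whose order is exactly $n$.

A combination of the $2n$ series has the form $z(XB+YA)/(AB)$ with
$\deg X,\deg Y<n$. If its coefficients up to $z^{2n}$ vanish, then
$XB+YA=0$. By coprimality $X=Y=0$.
\end{proof}

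\begin{lem}\label{lem:indep}
Finitely many independent real random variables without atoms are almost
surely algebraically independent over any given countable subfield of $\R$.
\end{lem}

\begin{proof}
Given the first $j-1$ variables, only countably many numbers are algebraic
over the field that they generate together with the given subfield. The $j$-th
variable avoids these numbers almost surely.
\end{proof}

\end{document}
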